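# Entropy-to-MAP Reducibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roughgarden and Kearns showed that, for every class of graphs, an algorithm for MAP inference yields a small-support distribution as close as possible to given marginals. For the maximum entropy distribution they required a partition function algorithm and strictly feasible marginals. We prove that MAP inference alone yields half of the maximum entropy. This holds for every class of graphs and for all marginals, including boundary and inconsistent ones. Our algorithm samples from a distribution that is exactly as close as possible to the data and has entropy at least $H^*/2-\delta$, where $H^*$ is the optimum, in time polynomial in the input size and $1/\delta$. For graphs with bounded-degree spanning trees, the factor $1/2$ improves to $1-\epsilon$. The main technique is a random perturbation, indexed by hash values computed along the graph, that measures entropy with bounded relative error.

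## 1 Introduction

Local marginals rarely determine a joint distribution, so any method that passes from data to a model must choose among many candidates. The standard choice is the one of maximum entropy. Computing it is usually treated as a counting problem, whereas finding some consistent distribution requires only optimization.

Roughgarden and Kearns [1] made this division precise. For every class $\mathcal G$ of graphs, they reduced CONSISTENCY, CLOSEST CONSISTENCY and SMALL SUPPORT for data graphs in $\mathcal G$ to MAP INFERENCE for Markov networks in $\mathcal G$. Given $m$ marginals, their reduction returns a distribution on at most $3m+1$ assignments. Its entropy is at most $\ln(3m+1)$, even when the maximum $H^*$ is linear in the number $n$ of variables. Their reduction for MAX ENTROPY uses GENERALIZED PARTITION instead, and runs in time polynomial in $1/\eta$, where $\eta$ is the distance of the marginals from the boundary of the marginal polytope.

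In this paper we show that the MAP hypothesis by itself gives a much stronger conclusion. Informally:

- For every class of graphs, MAX ENTROPY reduces to MAP INFERENCE with approximation factor $1/2$.
- For every class with bounded-degree spanning trees, the factor is $1-\epsilon$. This covers bounded-degree graphs, Hamiltonian graphs and 3-connected planar graphs.

Only the entropy is approximated. Every run of our randomized algorithm returns an exact solution to CLOSEST CONSISTENCY and SMALL SUPPORT, and a draw from this random solution has the stated entropy. Figure 1 compares the guarantees.

| | Oracle | Graph classes | Input marginals | Entropy |
|---|---|---|---|---|
| [1, Theorem 4.1] | MAP | all | all | at most $\ln(3m+1)$ |
| [1, Theorem A.3] | partition | all | $\eta$-strictly feasible | $H^*$, up to additive error |
| Theorem 3.1 | MAP | all | all | at least $H^*/2-\delta$ |
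| Theorem 4.1 | MAP | bounded-degree spanning trees | all | at least $(1-\epsilon)H^*-\delta$ |

*Figure 1: Earlier reductions and our main results.*

Our reductions solve a linear program in which entropy is replaced by a random reward that a MAP algorithm can maximize. Independent noise on each variable is not good enough for this. If the data force all variables to equal one fair bit, the entropy is $\ln 2$, but such noise pays a reward of order $\sqrt n$. We instead index the noise by hash values computed down a depth-first search tree, and pay it in two situations: when it is exceptionally large, and where two copies of the assignment first disagree. A separate argument matches the marginals exactly, with no dependence on the geometry of the polytope.

Our MAP instances have the same graph as the data, but polynomially more states per vertex. We do not know whether the factor $1-\epsilon$ is attainable for all classes.

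**Related Work:** Singh and Vishnoi [2] reduce maximum entropy to counting for interior marginals. Straszak and Vishnoi [3] remove the interiority assumption for polytopes of polynomial unary facet complexity. Both obtain finer approximations than ours, but both need a counting oracle. Li and Risteski [4] use no oracle and obtain a constant fraction of the entropy for centered binary variables, but preserve the pairwise moments only up to a constant factor. We know of no earlier graph-preserving reduction to MAP inference that guarantees a constant fraction of the entropy.

The closest work in technique concerns random perturbations. Barvinok and Samorodnitsky [5] use them to estimate the log-cardinality of a family of $t$-element sets, within a constant factor when that quantity is $\Omega(t)$. The principle that perturbations measure the entropy of sparse objects is theirs; our hashing supplies a sparse description of an arbitrary Markov network. Papandreou and Yuille [6] fit perturbed MAP models to moments. Hazan and Jaakkola [7] bound the partition function by perturbed maxima and suggest the conjugate function as a surrogate entropy. Lemma 3.8 is a version of the bounds in [5, 7]. Hashing also underlies the reductions from counting to optimization in [8, 9], but the global constraints used there do not preserve the graph. Our decoding argument resembles sequential decoding of tree codes, and our use of halfspaces in Lemma 3.4 is related to the analysis of random convex hulls in [10].

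Finally, if $\mathrm{FPT}\ne\mathrm{W}[1]$, a recursively enumerable class has polynomial-time MAP inference with unboundedly many states only if it has bounded treewidth [11], in which case counting is easy too. That conditional classification does not give a reduction. Like those of [1], our reductions are unconditional and work graph by graph, whatever the running time of the MAP algorithm.

## 2 Preliminaries

### 2.1 Problem Definitions

There are $n$ variables with $k\ge2$ values each, and $A$ is the set of assignments. The input is a rational vector $\mu$ of $m$ marginals, each for an event $\{x_i=s\}$ or $\{x_i=s,\,x_j=t\}$. The input size counts $n$ and $k$ in unary. The *data graph* $G$ joins two variables if they occur in a common event.

Let $\psi(x)\in\{0,1\}^m$ indicate the events that hold at $x$. For a distribution $p$ on $A$, write $\psi(p)=\mathbb E_p\psi$, and for $\theta\in\mathbb R^m$, let $Z(\theta)=\sum_{x\in A}e^{\theta\cdot\psi(x)}$. Put
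$$d^*=\min_p\|\psi(p)-\mu\|_1,$$
and call $p$ *closest* if it attains this minimum. When $\mu$ is consistent, this means $\psi(p)=\mu$. Let $H^*$ be the largest entropy, in nats, of a closest distribution.

- **$\alpha$-MAX ENTROPY ($\mathcal G$):** Given $\mu$ with data graph in $\mathcal G$ and $\delta\in(0,1)$, output a random, explicitly listed distribution $q$. On every run, $q$ must be closest and have support size at most $m+1$. Its average over runs must satisfy $H(\mathbb E q)\ge\alpha H^*-\delta$.
- **MAP INFERENCE ($\mathcal G$):** Given tables of rational vertex and edge log-potentials on a graph in $\mathcal G$, find an assignment maximizing their sum.

Running an algorithm for the first problem and then drawing from $q$ samples exactly from $\mathbb Eq$, which is closest by convexity. For this problem, polynomial time means polynomial in the input size and $1/\delta$. We allow coins of computed rational bias; with fair coins, the time bounds hold in expectation.

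As in [1], MAP INFERENCE is restricted only through the graph, so the number of states is part of its input. Appendix A.1 shows how to impose hard constraints, and how to use an algorithm that expects potentials rather than log-potentials.

### 2.2 Linear Programming and Uniform Convergence

We use two classical results.

**Theorem 2.1 (Ellipsoid Method [12, Chapter 6])** *Suppose a rational linear program has a finite optimum, polynomially many variables, constraints of polynomial description length, and a polynomial-time separation oracle. Then an optimal solution of its dual, with polynomially many nonzero entries, can be found in polynomial time.*

**Theorem 2.2 (Vapnik–Chervonenkis Bound [13, Chapters 3–4])** *Take $M\ge2$ independent samples from a distribution on $\mathbb R^m$. Let $\kappa$ be the supremum, over closed halfspaces, of the absolute difference between empirical and true probability. Then $\mathbb E\kappa=O(\sqrt{m\ln M/M})$.*

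## 3 ½-MAX ENTROPY Reduces to MAP INFERENCE

This section treats arbitrary classes of graphs.

**Theorem 3.1 (Main Result 1)** *For every class $\mathcal G$ of graphs, a polynomial-time algorithm for* MAP INFERENCE ($\mathcal G$) *yields a polynomial-time algorithm for* ½-MAX ENTROPY ($\mathcal G$).

We assume that $G$ is connected; Appendix A.2 removes this assumption.

### 3.1 A Linear Program for Entropy

We first isolate what is required of the random reward. Throughout, $\ln0=-\infty$.

**Definition 3.2 (Entropy Proxy)** *A $\beta$-proxy with error $\delta$ consists of a finite set $\mathcal Y$, a distribution $\rho_y$ on $A$ for each $y\in\mathcal Y$, and a random function $W:\mathcal Y\to\mathbb R$. The distributions $\rho_y$ must include all point masses. Writing $\psi(y)=\psi(\rho_y)$, we require*
$$\mathbb E\max_y\{\theta\cdot\psi(y)+W(y)\}\ \ge\ \ln Z(\theta)-\delta\qquad\text{for all }\theta\in\mathbb R^m,\tag{1}$$
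$$\mathbb E\max_y\{\beta\,\mathbb E_{\rho_y}\ln r+W(y)\}\ \le\ \delta\qquad\text{for all distributions }r\text{ on }A.\tag{2}$$
*The proxy is* efficient *if the following hold.*

- *$W$ has finitely many outcomes and can be drawn and evaluated in polynomial time. Its values are rational and lie in $[-R,R]$, with $R$ polynomially bounded.*
- *For rational $\theta$, the maximization in (1) reduces in polynomial time to MAP inference on $G$.*
- *Given $y$, one can draw in polynomial time two assignments, each with law $\rho_y$, whose $\psi$-vectors always average to $\psi(y)$.*

Given an efficient proxy, draw independent copies $W_1,\dots,W_M$ of $W$. Consider the following program over distributions $\pi_1,\dots,\pi_M$ on $\mathcal Y$:
$$(P)\qquad\max\ \frac1M\sum_{j,y}\pi_j(y)W_j(y)\quad\text{subject to}\quad\Big\|\frac1M\sum_{j,y}\pi_j(y)\psi(y)-\mu\Big\|_1\le d^*.$$
It is always feasible, because the point masses are available. Figure 2 gives the reduction.

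---

1. Compute $d^*$ using [1, Theorem 4.1].
2. Draw $W_1,\dots,W_M$ and solve (P).
3. For each $(j,y)$ with $\pi_j(y)>0$, draw the two assignments of Definition 3.2 and give each weight $\pi_j(y)/(2M)$.
4. Randomly reduce the support of this distribution to size $m+1$, preserving its marginals and its expectation (Appendix A.2). Return the result $q$.

*Figure 2: The reduction to* MAP INFERENCE, *given an efficient proxy.*

---

**Lemma 3.3 (Solving the Program)** *With a polynomial-time MAP algorithm for $G$, an optimal solution of (P) with polynomial support can be found in polynomial time.*

*Proof:* After linearizing the norm, (P) is the dual of
$$\min\ \frac1M\sum_jz_j-\theta\cdot\mu+td^*\quad\text{subject to}\quad\|\theta\|_\infty\le t,\qquad z_j\ge\theta\cdot\psi(y)+W_j(y)\ \text{ for all }j,y.$$
These constraints can be separated with $M$ MAP calls. Apply Theorem 2.1. ∎

The next lemma shows that polynomially many copies suffice, wherever $\mu$ lies.

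**Lemma 3.4 (Value of the Program)** *For some $M$ polynomial in $m$, $R$ and $1/\delta$, the expected optimal value of (P) is at least $H^*-2\delta$.*

*Proof:* Let $\nu$ be the marginal vector of a closest distribution with entropy $H^*$. Maximize $\mathbb EW(Y)$ over joint laws of $(W,Y)$ in which $W$ has its prescribed law and $\mathbb E\psi(Y)=\nu$. This is a feasible finite linear program. By duality, its value is
$$\inf_\theta\Big(\mathbb E\max_y\{\theta\cdot\psi(y)+W(y)\}-\theta\cdot\nu\Big).$$
By (1) and the Gibbs inequality $\ln Z(\theta)\ge\theta\cdot\nu+H^*$, this is at least $H^*-\delta$. For the analysis, extend the $W_j$ to independent pairs $(W_j,Y_j)$ with an optimal joint law. Let $\kappa$ be the discrepancy of Theorem 2.2 for the samples $\psi(Y_j)$.

We claim that $\nu$ belongs to the compact convex set
$$Q=\Big\{\frac1M\sum_j\lambda_j\psi(Y_j)+\kappa\,\psi(p)\ :\ \lambda\in[0,1]^M,\ \ \frac1M\sum_j\lambda_j=1-\kappa,\ \ p\text{ a distribution on }A\Big\}.$$
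Fix $\theta$, and let $c=\max_{x\in A}\theta\cdot\psi(x)$. In the empirical distribution of the numbers $\theta\cdot\psi(Y_j)$, move the lowest $\kappa$ units of mass to $c$. The resulting mean is $\theta\cdot v$ for some $v\in Q$. For every $t\le c$, the mass on $[t,\infty)$ either grows by $\kappa$ or becomes $1$. By the definition of $\kappa$, the new distribution therefore stochastically dominates the law of $\theta\cdot\psi(Y)$. Hence $\theta\cdot v\ge\theta\cdot\nu$. No hyperplane strictly separates $\nu$ from $Q$, which proves the claim.

Take $\lambda$ and $p$ representing $\nu$. Let $\pi_j$ put mass $\lambda_j$ on $Y_j$ and distribute the rest over point masses according to $p$. This solution has marginals $\nu$, so it is feasible for (P). Its value is at least $\frac1M\sum_jW_j(Y_j)-2R\kappa$. By Theorem 2.2, a polynomial $M$ makes $2R\,\mathbb E\kappa\le\delta$. ∎

**Lemma 3.5 (Entropy of the Output)** *The output $q$ of Figure 2 is always closest, and $H(\mathbb Eq)\ge(H^*-3\delta)/\beta$.*

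*Proof:* Steps 3 and 4 preserve the marginals of the solution to (P), which gives the first claim.

Let $r=\mathbb Eq$. Choose $J$ uniformly and independently of the $W_j$, then draw $Y\sim\pi_J$ and $X\sim\rho_Y$. Then $X$ has law $r$, and $W_J$ has the law of $W$. By (2) and Lemma 3.4,
$$\delta\ \ge\ \beta\,\mathbb E\ln r(X)+\mathbb EW_J(Y)\ \ge\ -\beta H(r)+H^*-2\delta.\qquad∎$$

### 3.2 A Proxy for Every Graph

Encode each variable in $\lceil\log_2k\rceil$ bits, for a total of $N$ bits, and call a string *valid* if it encodes an assignment. Let $T$ be a rooted tree whose nodes are these bit positions. We call $T$ *admissible* if the bits of any one variable, and of any two adjacent variables, lie on a common root-to-leaf path. Write $T_u$ for the subtree at $u$. Write $x_{\le u}$ for the bits on the path from the root to $u$, and $x_{<u}$ for the same string without $x_u$.

Let $1/\gamma\ge2$ be an integer, and set
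$$\beta=1+2\gamma,\qquad B=2\ln\frac{2N}{\gamma\delta},\qquad\tau=\frac B\gamma.$$
Let $L$ be the least power of two with $L\ge48N^2e^\tau/\delta^2$. For fixed $\gamma$, it is polynomial in $N/\delta$.

Choose $g_u\in\mathbb Z_L$ uniformly and independently for each node. Define the hash value
$$h_u(x)=\sum_{v\le u}g_vx_v\bmod L,$$
where the sum is over the path from the root to $u$. Define $h_{<u}(x)$ by omitting $v=u$. Two fixed strings that differ on this path have the same $h_u$ with probability $1/L$.

For each node $u$ and each $s\in\mathbb Z_L$, take independent exponential variables $\omega_u(s)$ and $\zeta_u(s)$ of mean 1, and put
$$\xi_u(s)=\max\{0,\ (1+\gamma)\omega_u(s)-B\}.$$
By memorylessness,
$$\mathbb Ee^{\xi_u(s)/\beta}=1+e^{-B/(1+\gamma)}\,\frac{1+\gamma}{\gamma}\le e^{\delta/N}.\tag{3}$$

For Theorem 3.1 we take $\gamma=1/2$, so $\beta=2$. We obtain $T$ from a depth-first search tree of $G$ by expanding each vertex into a path of its bits. This tree is admissible, because every edge of $G$ joins an ancestor to a descendant.

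Let $\mathcal Y=A\times A$. For $y=(x,\bar x)$, call a node $u$ *shared* if $x_{\le u}=\bar x_{\le u}$. Call it a *fork* if $x_{<u}=\bar x_{<u}$ and $x_u\ne\bar x_u$. The subtrees at the forks partition the nodes that are not shared. To sample from $\rho_y$, keep the shared bits, and at each fork $u$ toss an independent fair coin to copy either $x$ or $\bar x$ on $T_u$. The reward is
$$W(y)=\sum_{u\text{ shared}}\xi_u(h_u(x))+\sum_{u\text{ fork}}\zeta_u(h_{<u}(x)).\tag{4}$$

**Lemma 3.6 (The Graph Is Preserved)** *This construction satisfies the last two efficiency conditions of Definition 3.2.*

*Proof:* A root-to-leaf path contains at most one fork. On such a path, a sample from $\rho_y$ therefore copies $x$ or $\bar x$, each with probability $1/2$. By admissibility, the sample is valid and $\psi(y)=(\psi(x)+\psi(\bar x))/2$. A sample and the string obtained by reversing all of its coins form the required pair of assignments.

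For the MAP instance, let the state of vertex $i$ consist of $x_i$, $\bar x_i$, the hash of the bits of $x$ above $i$, and a flag recording whether $x$ and $\bar x$ agree above $i$. There are $2k^2L$ states. Hard constraints at the root and on the edges of the search tree force the hashes and flags to be correct. The terms of (4) are then vertex log-potentials, and $\theta\cdot\psi(y)$ is a sum of vertex and edge log-potentials on $G$. ∎

### 3.3 The Reward Is at Most Twice the Entropy

**Lemma 3.7 (Upper Bound)** *The reward (4) satisfies (2) with $\beta=2$ and error $2\delta$.*

*Proof:* Fix $g$. Extend $r$ by zero to invalid strings and allow all pairs of strings, which cannot decrease the maximum.

Let $S$ be the union of the subtrees at some set of sibling nodes, and fix shared values for the ancestors of these nodes. For a pair $y$ of strings on $S$, define $\rho_y$ as before, and let $W_S(y)$ be the part of (4) contributed by $S$. For any $r:\{0,1\}^S\to[0,\infty)$, put
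$$\Phi_S(r)=\max_y\exp\big(\mathbb E_{\rho_y}\ln r+W_S(y)/2\big).$$
Rewards are nonnegative, so pairs of equal strings show that $\Phi_S(r)\ge\max r$. We prove by induction on $|S|$ that
$$\mathbb E\,\Phi_S(r)\le e^{\delta|S|/N}\|r\|_1.\tag{5}$$
For empty $S$, the function $r$ is a single number and equality holds.

Suppose $S$ contains several of the sibling subtrees. Divide them into nonempty groups $S_1$ and $S_2$. Across this division $\rho_y$ is a product and the reward is a sum. Hence $\Phi_S(r)\le\Phi_{S_1}(r')$, where $r'(z)=\Phi_{S_2}(r(z,\cdot))$ for $z\in\{0,1\}^{S_1}$. The function $r'$ is independent of the noise in $S_1$. Applying the induction hypothesis first to $S_1$, conditionally on $r'$, and then to $S_2$ gives (5).

Now suppose $S=T_u$. For $c\in\{0,1\}$, let $r_c$ be the restriction of $r$ to $x_u=c$, and let $a_c=\max r_c$. By symmetry assume $a_0\ge a_1$. We may also assume $a_0>0$, since otherwise $r=0$. The best pair sharing the bit $c$ at $u$ has value
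$$\Psi_c=e^{\xi_u(h_u)/2}\,\Phi_{T_u\setminus\{u\}}(r_c),$$
where both factors are computed with $x_u=c$. We have $\Psi_c\ge a_c$. By independence, (3) and induction, $\mathbb E\Psi_c\le e^{\delta|S|/N}\|r_c\|_1$.

The best pair forking at $u$ has value $\sqrt{a_0a_1}\,e^{\zeta/2}$, where $\zeta=\zeta_u(h_{<u})$. Therefore
$$\Phi_S(r)=\max\big\{\Psi_0,\ \Psi_1,\ \sqrt{a_0a_1}\,e^{\zeta/2}\big\}\le\Psi_0+(\Psi_1-a_1)+\big(\sqrt{a_0a_1}\,e^{\zeta/2}-a_0\big)_+ .$$
The inequality holds because the three summands are nonnegative and $\Psi_0\ge a_0\ge a_1$. The last summand has expectation
$$\int_{a_0}^\infty\frac{a_0a_1}{t^2}\,dt=a_1.$$
Thus $\mathbb E\Phi_S(r)\le\mathbb E\Psi_0+\mathbb E\Psi_1$, which proves (5).

The left side of (2), given $g$, is at most $2\,\mathbb E\ln\Phi_T(r)$. By Jensen's inequality and (5), this is at most $2\delta$. ∎

### 3.4 The Reward Is at Least the Entropy

To prove (1), we describe a sample from the Markov network by a set of hash values and place the noise on that set.

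**Lemma 3.8 (Collecting Entropy)** *Let $\Lambda$ be a random subset of a finite set $I$, and let $O$ be another random variable. From $(\Lambda,O)$ and fresh randomness, one can generate independent mean-1 exponentials $(\omega_i)_{i\in I}$, jointly independent of $O$, such that*
$$\mathbb E\sum_{i\in\Lambda}\omega_i\ge H(\Lambda\mid O).$$

*Proof:* Order $I$. Let $p_i$ be the probability that $i\in\Lambda$, given $O$ and the membership of all earlier elements. Draw $e^{-\omega_i}$ uniformly from $[0,p_i]$ if $i\in\Lambda$, and from $[p_i,1]$ otherwise. Given $O$ and all earlier memberships and draws, $e^{-\omega_i}$ is uniform on $[0,1]$. This gives the required law and independence.

Under the same conditioning, the expectation of $\omega_i\mathbf 1[i\in\Lambda]$ is $p_i\ln(1/p_i)+p_i$. This is at least the entropy of a coin of bias $p_i$. Sum over $i$ and use the chain rule. ∎

The next lemma holds for every admissible tree and every $\gamma$, and we use it again in Section 4. Call a set of nodes *closed* if it contains all ancestors of its members.

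**Lemma 3.9 (Checkpoints)** *Let $X$ have law $e^{\theta\cdot\psi(x)}/Z(\theta)$ and be independent of $g$. Let $V\subseteq U$ be sets of nodes determined by $X$, with $U$ closed. Let $\Lambda'$ be a function of $(X,g)$ that determines $\{(v,h_v(X)):v\in V\}$. Suppose that $\Lambda'$ and the strings $X_{\le v}$, $v\in V$, together determine $X$. Then there is a set $K\subseteq U$, determined by $X$, such that $\Lambda=\{(u,h_u(X)):u\in K\}$ satisfies*
$$H(\Lambda\mid g)\ge\tau\,\mathbb E|K|-\delta\qquad\text{and}\qquad H(\Lambda,\Lambda'\mid g)\ge H(X)-\delta.$$
*Consequently,*
$$(1+\gamma)H(\Lambda\mid g)-B\,\mathbb E|K|+H(\Lambda'\mid\Lambda,g)\ \ge\ H(X)-2\delta.\tag{6}$$

*Proof:* For a string $z$ of positive probability, let $\sigma_v(z)=-\ln\Pr[X_v=z_v\mid X_{<v}=z_{<v}]$. By admissibility, each factor of the law of $X$, including each validity constraint, involves only one root-to-leaf path. Given $X_{<v}$, the bits in $T_v$ are therefore independent of all other bits. The chain rule in preorder then gives, for every fixed closed set $C$,
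$$\Pr[X_C=z_C]=\exp\Big(-\sum_{v\in C}\sigma_v(z)\Big).\tag{7}$$

*Choosing $K$.* Scan $U$ in preorder while maintaining a closed set $C$, initially empty. The *residual* of a string $z$ at $u$ is $\sum_{v\le u,\ v\notin C}\sigma_v(z)$. If the residual of $X$ at the current node $u$ is at least $\tau$, add $u$ to $K$, and add $u$ and its ancestors to $C$.

Once a node has been scanned, the residual of $X$ there stays below $\tau$. Different members of $K$ add disjoint sets of nodes to $C$, so at the end $\sum_{v\in C}\sigma_v(X)\ge\tau|K|$. The probability of an outcome of the pair $(C,X_C)$ is at most the probability in (7). Hence, for the final $C$,
$$H(C,X_C)\ge\tau\,\mathbb E|K|.\tag{8}$$

*Decoding.* We recover $X_C$ from $(\Lambda,g)$ by processing $K$ in preorder. The decoder knows $\theta$ and need not be efficient. At $u\in K$, it knows the current $C$ and, if it has made no error, $X_C$. It lists the strings on the path to $u$ that agree with $X_C$ and have residual less than $\tau$ at the parent of $u$. (At the root it lists both bits.) The true string is on this list.

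Each listed string, without its last bit, has conditional probability greater than $e^{-\tau}$ given its initial segment in $C$. So the list has at most $2e^\tau$ members. The decoder picks a member with hash $h_u(X)$.

Given $\Lambda'$ as well, it then recovers $X_{\le v}$ for each $v\in V$ in the same way. Here it uses the final $C$ and lists the at most $e^\tau$ strings with residual less than $\tau$ at $v$. By hypothesis, this recovers $X$.

The lists in an error-free execution depend on $X$ but not on $g$. A union bound over their members shows that the probability of any error is at most
$$3Ne^\tau/L\le f:=\delta^2/(16N).$$
Both $(C,X_C)$ and $X$ take at most $3^N$ values, and a coin of bias $f$ has entropy at most $2\sqrt f$. By Fano's inequality, $H(C,X_C\mid\Lambda,g)$ and $H(X\mid\Lambda,\Lambda',g)$ are each at most $2\sqrt f+fN\ln3\le\delta$. Since $X$ is independent of $g$, these bounds and (8) give the two stated inequalities. Adding $\gamma$ times the first to the second gives (6), because $\gamma\tau=B$. ∎

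**Lemma 3.10 (Lower Bound)** *The reward (4) satisfies (1) with error $2\delta$.*

*Proof:* Fix $\theta$. Give a valid string the score $\theta\cdot\psi(x)$, and an invalid string the score $-\infty$. By charging each term and each validity constraint to its deepest node, write the score as $\sum_uf_u(x_{\le u})$.

Given $x_{<u}$, call a setting of $T_u$ *optimal* if it maximizes $\sum_{v\in T_u}f_v$. The *default bit* at $u$ is the least value of $x_u$ in an optimal setting. It is a function of $x_{<u}$. By induction, taking default bits throughout $T_u$, from the top down, gives an optimal setting.

For $x\in A$, say that $u$ *deviates* if $x_u$ is not the default bit. Let $F(x)$ be the set of deviating nodes with no deviating proper descendant. Obtain $\bar x$ from $x$ by taking default bits throughout the disjoint subtrees $T_u$, $u\in F(x)$. This does not lower the score, so $\bar x$ is valid. The pair $y(x)=(x,\bar x)$ has forks exactly at $F(x)$, and
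$$\theta\cdot\psi(y(x))\ge\theta\cdot\psi(x).\tag{9}$$
Moreover, $F(x)$ and the strings $x_{<u}$, $u\in F(x)$, determine $x$ from the top down. The bits at proper ancestors of $F(x)$ are given, the nodes of $F(x)$ deviate, and no other node deviates.

Apply Lemma 3.9 with $U$ the set of proper ancestors of $F(X)$, with $V$ the set of parents of $F(X)$, and with
$$\Lambda'=\{(u,h_{<u}(X)):u\in F(X)\}.$$
Generate $\omega$ by applying Lemma 3.8 to $\Lambda$ with $O=g$. Then generate $\zeta$ by applying it to $\Lambda'$ with $O=(g,\Lambda,\omega)$. The triple $(g,\omega,\zeta)$ has its prescribed product law. Given $(g,\Lambda)$, the table $\omega$ is independent of $\Lambda'$, so $H(\Lambda'\mid g,\Lambda,\omega)=H(\Lambda'\mid g,\Lambda)$.

Every node of $K$ is shared in $y(X)$. Use $\xi\ge(1+\gamma)\omega-B$ at these nodes and $\xi\ge0$ at the other shared nodes. This shows that $\mathbb EW(y(X))$ is at least the left side of (6). With (9),
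$$\mathbb E\max_y\{\theta\cdot\psi(y)+W(y)\}\ \ge\ \mathbb E\,\theta\cdot\psi(X)+H(X)-2\delta\ =\ \ln Z(\theta)-2\delta.\qquad∎$$

*Proof of Theorem 3.1:* By Lemmas 3.7 and 3.10, the construction is a 2-proxy with error $2\delta$. By Lemma 3.6 and the rounding in Appendix A.1, it yields an efficient 2-proxy with error $3\delta$. By Lemmas 3.3–3.5, the algorithm of Figure 2 runs in polynomial time, always returns a closest distribution, and achieves entropy at least $(H^*-9\delta)/2$. Run it with $\delta/9$ in place of $\delta$. ∎

## 4 (1−ε)-MAX ENTROPY Reduces to MAP INFERENCE Given Low-Degree Spanning Trees

In Section 3, hash values travel only away from the root, because a vertex cannot record a value from each of many children. With a spanning tree of low degree, one hash can summarize the whole assignment, and forks are no longer needed.

**Theorem 4.1 (Main Result 2)** *Suppose that each connected component of each graph in $\mathcal G$ has a spanning tree of maximum degree at most a constant $\Delta$. For every fixed $\epsilon\in(0,1)$, a polynomial-time algorithm for* MAP INFERENCE ($\mathcal G$) *yields a polynomial-time algorithm for* $(1-\epsilon)$-MAX ENTROPY ($\mathcal G$). *The degree of the polynomial is $O(\Delta/\epsilon)$.*

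*Proof:* By Appendix A.2, assume that $G$ is connected. A spanning tree of maximum degree at most $\Delta+1$ can be found in polynomial time [14]. List the variables in its preorder. Let $T$ be the path through their bits in that order, with last node $\ell$. A path is always admissible.

Use the parameters of Section 3.2 with $1/\gamma=\lceil2/\epsilon\rceil$, so that $1/\beta\ge1-\epsilon$. Let $\mathcal Y=A$, let $\rho_x$ be the point mass at $x$, and define
$$W(x)=\sum_u\xi_u(h_u(x))+\Gamma(h_\ell(x)),$$
where the $\Gamma(s)$, $s\in\mathbb Z_L$, are independent Gumbel variables of mean zero and unit scale. We use the standard facts that $\mathbb E\max_s\{c_s+\Gamma(s)\}=\ln\sum_se^{c_s}$, and that the maximizer has law proportional to $e^{c_s}$ (see [7]).

*The MAP instance.* Let $c_i(x_i)$ be the contribution of variable $i$ to the hash. The state of $i$ holds $x_i$, the sum $a_i$ of the contributions preceding $i$, and, for each child $j$ in the spanning tree, the total contribution $t_{ij}$ of the subtree of $j$. Require $a_i=0$ at the root. On each tree edge $(i,j)$ require, modulo $L$,
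$$t_{ij}=c_j(x_j)+\sum_{l\text{ child of }j}t_{jl},\qquad a_j=a_i+c_i(x_i)+\sum_{j'\text{ earlier sibling of }j}t_{ij'}.$$
These constraints force all the sums to be correct. There are at most $kL^{\Delta+2}$ states per vertex, and $W$ is a sum of vertex log-potentials.

*Condition (2).* Put $w(x)=r(x)\exp\big(\sum_u\xi_u(h_u(x))/\beta\big)$. Averaging over $\Gamma$ alone,
$$\mathbb E_\Gamma\max_x\{\beta\ln r(x)+W(x)\}=\ln\sum_s\max_{x:\,h_\ell(x)=s}w(x)^\beta\ \le\ \beta\ln\sum_xw(x),$$
where an empty maximum is zero. By (3) and Jensen's inequality, the right side has expectation at most $\beta\delta\le2\delta$.

*Condition (1).* Apply Lemma 3.9 with $U=T$, $V=\{\ell\}$ and $\Lambda'=h_\ell(X)$. Generate $\omega$ by applying Lemma 3.8 to $\Lambda$ with $O=g$. Let $(p_s)$ be the law of $\Lambda'$ given $(g,\Lambda)$, which is also its law given $(g,\Lambda,\omega)$. Draw $\Gamma$ conditioned on $\Lambda'$ being the maximizer of $\ln p_s+\Gamma(s)$.

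The unconditioned maximizer also has law $(p_s)$. Hence $\Gamma$ has its prescribed law and is independent of $(g,\Lambda,\omega)$. The expected maximum is $\ln\sum_sp_s=0$, so $\mathbb E\,\Gamma(\Lambda')=H(\Lambda'\mid g,\Lambda)$. Now (6) gives $\mathbb EW(X)\ge H(X)-2\delta$, and (1) follows as in Lemma 3.10.

After rounding, we have an efficient $\beta$-proxy with error $3\delta$. Lemmas 3.3–3.5, with $\delta/9$ in place of $\delta$, complete the reduction. The time bound follows from $L=(N/(\epsilon\delta))^{O(1/\epsilon)}$. ∎

## A Supplementary Material

### A.1 Finite Precision

*Rounding the noise.* Each proxy uses at most $2NL$ entries of the tables $\xi$, $\zeta$ and $\Gamma$, and an entry occurs at most once in any $W(y)$. Each entry has the form $f(t)$, with $t$ uniform on $(0,1)$, with $f$ monotone, and with
$$|f(t)|=O\Big(1+\ln\frac1t+\ln\frac1{1-t}\Big).$$
Divide $(0,1)$ into $2^b$ equal cells. On each cell, replace $f$ by a rational within $2^{-b}$ of its value at the midpoint. The expected absolute error is $O(b2^{-b})$, by telescoping over the interior cells and integrating over the two end cells.

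For some $b=O(\log(NL/\delta))$, the expected errors of all entries sum to at most $\delta$. The left sides of (1) and (2) then change by at most $\delta$, uniformly in $\theta$ and $r$. The rounded reward satisfies the first efficiency condition with $R=O(Nb)$, and the other two conditions are unaffected.

*Hard constraints.* The constraints in our MAP instances are always satisfiable. We enforce each one by a penalty exceeding twice the sum of the absolute values of all the original log-potentials.

*Multiplicative potentials.* Suppose the MAP algorithm maximizes a product of positive rational potentials. Scale the log-potentials to integers of absolute value at most $C$, and let $a$ be the number of vertices plus edges. Replace each log-potential $w$ by the potential $1+\lambda w$, where $\lambda=1/(3a^2C^2)$. For every assignment, the product differs from $1+\lambda\sum w$ by at most $(\lambda aC)^2=\lambda/3$. A maximizer of the product therefore maximizes the sum.

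### A.2 Small Supports and Disconnected Graphs

We use a randomized form of Carathéodory's argument. If a listed distribution $q$ has more than $m+1$ support points, there is a nonzero vector $z$ on its support with $\sum_xz_x=0$ and $\sum_xz_x\psi(x)=0$. Let $a,b>0$ be maximal such that $q+az$ and $q-bz$ are nonnegative. Move to the first with probability $b/(a+b)$, and otherwise to the second. This preserves the marginals and the expectation of $q$, and shrinks the support. Repeat until at most $m+1$ points remain. The entries of $z$ can be chosen as signed subdeterminants of a 0/1 matrix, so each step adds polynomially many bits to a common denominator.

If $G$ is disconnected, a distribution is closest exactly when its restriction to each component is closest. By subadditivity of entropy, $H^*$ is then the sum of the optima of the components. MAP inference on a component is MAP inference on $G$ with zero log-potentials elsewhere.

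Run the algorithm independently on each component with error $\delta/n$. Combine the outputs one at a time, taking the product distribution and reducing its support as above. The final distribution is closest. Its expectation is the product of the expectations for the components, so the entropy guarantees add.
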